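# Beyond Static Planning in the Hybrid Hospital: Resource Prices and Real-Time Call-In

Claude

*Autonomous unpublished manuscript*

**Problem definition:** In the hybrid hospital of Zychlinski, Mendelson and Daw (2024), patients treated at home are called in as a Brownian health score worsens, and several patient types share one resource. Their multi-type theorem gives necessary conditions for optimal fixed thresholds under a constraint on mean workload. We seek the optimum over all nonanticipating call-in policies, both in that problem and when beds can run out in real time.

**Methodology/results:** For every strictly feasible capacity, the planning problem has a unique solution, and one price determines the thresholds of all types. We then scale Poisson arrivals and capacity by $n$ and charge a premium for overflow beds. Suppose that deterioration in travel is deterministic and that the price is positive and below the premium. Suppose also that a nearest type has an interior, price-sensitive threshold and an on-site stay with squared coefficient of variation at least $1/3$. Then the optimal cost is $nV^*+c_1\sqrt n+\Theta(\log n)$, where $V^*$ is the planning value and $c_1$ is explicit. For a single type we also find the exact coefficient of $\log n$.

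**Managerial implications:** Under these conditions, fixed thresholds forgo savings of order $\sqrt n$. With small real-time adjustments, the bed buffer need only cover the error in forecasting occupancy one travel time ahead.

## 1. Introduction

A hospital that treats patients at home must decide when to bring them in. Zychlinski, Mendelson and Daw (2024), henceforth ZMD, study this decision as a static planning problem. Their Theorems 1 and 2 solve the single-type case. Their most general result, Theorem 3, concerns several types sharing a resource, where the problem is nonconvex in the thresholds. It shows that, at an optimum, certain types behave as if their hospitalization cost rates had risen by a common amount. It does not identify those types, and it gives neither sufficiency nor uniqueness.

All three theorems optimize over fixed thresholds and constrain only mean workload. ZMD explore real-time shortages by simulation and leave state-dependent call-in open. We make three contributions.

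**A complete solution of the planning problem.** For every strictly feasible capacity, Theorem 1 gives the unique optimum over all call-in rules. One price applies to every type, and an explicit sign determines how each threshold responds to scarcity.

**The next two orders of the optimal cost.** Theorem 2 is the main result. Under the conditions in the abstract, it gives the exact $\sqrt n$ term of the real-time optimum and shows that the next term has order exactly $\log n$. The logarithmic coefficient is exact for one type and lies between explicit constants in general.

**A policy attaining the upper bound.** The policy shifts one threshold in response to an occupancy forecast. Moving a Brownian boundary changes that forecast with a gain of order $|\omega|^{-1/2}$ at frequency $\omega$, while the noise has a spectrum of order $\omega^{-2}$. Cancelling the noise therefore costs a multiple of $\int d\omega/|\omega|$, which explains the logarithm.

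Section 2 reviews related work, and Section 3 gives the model. Section 4 treats a single patient, Section 5 states the main results, and Section 6 concludes. Proofs are collected in the appendix.

## 2. Literature Review

Two streams of work are relevant. The first concerns hospital transfer and discharge. ZMD is the closest paper. Our comparisons refer to its August 2024 version; a later version is titled *Optimal Call-In Policies under Travel-Induced Risk*. Shi et al. (2021) study discharge decisions that respond to congestion. The proof of our Theorem 1 is short and combines two classical tools: Lagrange multipliers for constrained stopping (Kennedy 1982) and the scale-function approach to stopping diffusions (Dayanik and Karatzas 2003).

The second stream measures the gap between a large stochastic system and its fluid relaxation. Kim and Randhawa (2018) obtain order $n^{1/3}$ for dynamic pricing in a queue, and Qu and Varma (2026) extend the lower bound to all admissible policies. Bray (2026) studies logarithmic costs in an overloaded loss system. There the controller acts directly on arrivals. Here it stops diffusing patients, and its decisions take effect after a delay. We know of no earlier expansion for this setting.

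Several of our devices are borrowed. Conditioning one lead time ahead comes from inventory theory (Karlin and Scarf 1958). The policy follows minimum-variance and internal model control (Åström 1970, Garcia and Morari 1982). The lower bound uses a random price in the spirit of information relaxation (Brown et al. 2010).

## 3. Modeling Patient Health and Hospital Capacity

### 3.1. Health Scores and Call-In Rules

There are $K$ types, indexed by a superscript that we omit when possible. All model parameters are positive.

A patient arrives with score $x$. At home the score follows $dX=-\theta_R\,dt+\sigma_R\,dB^R$, and discharge occurs at zero. A patient called in at level $y$ travels for time $T$ and is admitted with score $y+Z>0$, where $Z$ has conditional mean $\theta_TT$. The on-site score $X^H$ follows $dX^H=-\theta_H\,dt+\sigma_H\,dB^H$ until it is absorbed at zero, after a time $\tau_H$.

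A clinical limit $\bar S$ forces call-in at $\bar b=\max\{x,\bar S-\theta_TT\}$. Let $\bar\tau$ be the exit time of $X$ from $(0,\bar b)$. A *rule* is a stopping time $\tau\le\bar\tau$ in any filtration for which $(B^R,B^H)$ is a standard planar Brownian motion. The patient is called in if $Y=X(\tau)>0$. The *threshold rule* with level $b\in[x,\bar b]$ stops on leaving $(0,b)$; ZMD write $b=x+a$.

Put $\rho=2\theta_R/\sigma_R^2$ and $\psi(y)=e^{\rho y}-1$. Optional stopping gives
$$\mathbb E\psi(Y)=\psi(x),\qquad \mathbb E\tau=(x-\mathbb EY)/\theta_R.\tag{1}$$

### 3.2. Cost Structure and the Planning Problem

With arrival rate $\lambda$, the workloads are
$$W_R=\lambda\mathbb E\tau,\qquad W_H=\lambda\mathbb E[Y+\theta_TT;\,Y>0]/\theta_H,\qquad W_T=W_R+W_H.$$
Holding cost rates $h_R,h_H,h_T$ apply at home, on-site and in travel, so the cost is $V=h_RW_R+h_HW_H+\lambda h_TT\,\mathbb P(Y>0)$. The planning problem chooses one rule per type to solve
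$$\min\sum_kV^k\quad\text{subject to}\quad\sum_kW_T^k\le C.\tag{2}$$
ZMD restrict (2) to threshold rules. Let $V^*$ be the value of (2), and let $C_{\min}$ be the least total workload achievable with thresholds.

### 3.3. The Real-Time Problem

In system $n$, arrivals are independent Poisson processes with rates $n\lambda^k$, capacity is $nC$, and $Z=\theta_TT$. Each patient carries independent Brownian motions $B^R,B^H$ running in calendar time. The filtration $\mathcal F_t$ contains all arrivals and Brownian paths up to $t$, together with independent randomization.

A *policy* consists of a number of beds $N\ge0$ and an $(\mathcal F_t)$-rule for every patient. Arrivals run over the whole time axis, with the solution of (2) in use before time zero.

Let $H$ and $Q$ count the on-site and remote patients. Overflow costs $\kappa(H-N)^+$ per unit time. Write $\langle A\rangle_t=t^{-1}\int_0^t\mathbb EA(u)\,du$, and let $J_t$ be this average of the holding and overflow costs. The real-time optimum is
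$$J_n^*=\inf\Big\{\limsup_{t\to\infty}J_t:\ N+\limsup_{t\to\infty}\langle Q\rangle_t\le nC\Big\}.$$
Thus remote work is budgeted by its mean, as in ZMD, while a bed uses capacity even when empty. Rounding $N$ down to an integer costs at most $\kappa$.

## 4. Preliminary Analyses: Regret and Coupling

Fix a price $\Gamma\ge0$ and define
$$\gamma=\frac{h_H+\Gamma}{\theta_H}-\frac{h_R+\Gamma}{\theta_R},\qquad \eta=h_T+\frac{(h_H+\Gamma)\theta_T}{\theta_H},\qquad g(y)=\eta T+\gamma y.$$
By (1),
$$(V+\Gamma W_T)/\lambda=(h_R+\Gamma)x/\theta_R+\mathbb E[g(Y);Y>0].$$
Let $f(y)=y-(1-e^{-\rho y})/\rho$. Put $\tilde b=f^{-1}(\eta T/|\gamma|)$ if $\gamma<0$, and $\tilde b=\infty$ otherwise. Set
$$b=b(\Gamma)=\min\{\bar b,\max\{x,\tilde b\}\},\qquad 
\alpha=\begin{cases}1/(\theta_R|\gamma|),&\tilde b\le\bar b,\\0,&\tilde b>\bar b.\end{cases}\tag{3}$$
This is the level in ZMD's Proposition 3, evaluated at the shifted costs. Let $(\tau^0,Y^0)$ correspond to this threshold. The *regret* of a rule is
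$$r=\mathbb E[g(Y);Y>0]-\mathbb E[g(Y^0);Y^0>0].$$
Throughout, constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, $t$ or the policy.

**Lemma 1.** *There is a smooth function $\ell$ on $[0,\bar b]$ such that $\ell(y)\gtrsim(y-b)^2$ and $(y-b)^2/\ell(y)\to\sigma_R^2\alpha$ as $y\to b$, and such that every rule satisfies $r\ge\mathbb E[\ell(Y);Y>0]$. Equality holds if $\tilde b\ge x$.*

A rule with small regret is therefore close to the threshold rule. Run both on the same path. Let $\Delta=|\tau-\tau^0|$, and let $\mathcal D$ be the event that exactly one of them calls the patient in.

**Lemma 2.** *For every rule and every $n\ge2$,*
$$\mathbb E[|Y-b|;Y>0]+\mathbb E\Delta+\mathbb P(\mathcal D)\lesssim\sqrt r,$$
$$\mathbb E\sqrt\Delta\lesssim n^{-1}+\sqrt r\log n,\qquad \mathbb E\int_0^\tau1_{\{X>b\}}dt\lesssim r.$$

## 5. Minimizing the Cost of Care

### 5.1. Solving the Multi-Type Planning Problem

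Define $\vartheta=h_T(\theta_H-\theta_R)+\theta_T(h_H-h_R)$.

**Theorem 1.** *Let $C>C_{\min}$. The function $\mathcal W(\Gamma)=\sum_kW_T^k(b^k(\Gamma))$ is continuous and nonincreasing, and there is a least $\Gamma\ge0$ with $\mathcal W(\Gamma)\le C$. At this price:*

1. *The thresholds $b^k(\Gamma)$ are the almost surely unique solution of (2) among all rules.*
2. *A type starts at home if and only if $-\gamma f(x)/\eta<T<(\bar S-x)/\theta_T$.*
3. *As $C$ decreases, $b^k$ weakly falls if $\vartheta^k>0$, weakly rises if $\vartheta^k<0$, and is constant if $\vartheta^k=0$.*

The global optimum is thus found by a scalar search. The sign of $\vartheta$ can differ from that of $\theta_H-\theta_R$, so recovery rates alone do not determine the response to scarcity.

### 5.2. Expanding the Real-Time Optimum

From now on, $\Gamma$ and $b^k$ are those of Theorem 1. Let $\mu=\lambda\psi(x)/\psi(b)$ be a type's call-in rate and $W_H^*$ the total on-site workload. Label the types so that $L=\min_kT^k=T^1$.

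Let $\bar F(u,y)$ be the probability that an on-site stay starting from score $y$ exceeds $u$. With $X^H(0)=y+Z$, define
$$m_y(u)=\begin{cases}0,&u<0,\\ \bar F(u,y+Z),&0\le u\le L,\\ \bar F(L,X^H(u-L)),&u>L.\end{cases}$$
This is the probability, assessed $L$ time units earlier, that the patient is on-site $u$ units after admission. Set
$$U=\sum_k\mu^k\,\mathbb E\int_0^\infty m^k_{b^k}(1-m^k_{b^k})\,du,\qquad \mathcal E=\sum_k\mu^k\alpha^k,$$
$$v=\sum_k\mu^k\Big(1+\mathbb E\int_0^{\tau_H}\big[\sigma_H^k\,\partial_y\bar F^k(L,X^H(u))\big]^2du\Big),$$
where $X^H$ starts from $b^k+Z^k$ in the $k$th term. Since $\sum_k\mu^k\mathbb E\int m^k_{b^k}=W_H^*$, we have $0<U<W_H^*$.

Let $\mathcal Z$ be standard normal with density $\varphi$, and define $z$ by $\mathbb P(\mathcal Z>z)=\Gamma/\kappa$.

**Assumption 1.** Type 1 has $x<b<\bar b$, $\vartheta\ne0$, and $\sigma_H^2/(\theta_H(b+Z))\ge1/3$.

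The last ratio is the squared coefficient of variation of the on-site stay. In the example of ZMD's Section 5.2 with $\theta_H=0.5$ and $T=2$, the assumption holds for every $C>C_{\min}$ if $\sigma_H\ge1$.

**Theorem 2.** *Consider the system of Section 3.3, with $C>C_{\min}$ and $0<\Gamma<\kappa$. As $n\to\infty$:*

1. *If $\mathcal E>0$, then*
$$J_n^*\ge nV^*+\kappa\varphi(z)\sqrt{nU}+\Big(\frac{v}{4\pi\mathcal E}-o(1)\Big)\log n.$$
2. *Under Assumption 1, which implies $\mathcal E>0$, the policy of Section 5.3 gives*
$$J_n^*\le nV^*+\kappa\varphi(z)\sqrt{nU}+\Big(\frac{v}{4\pi\mu^1\alpha^1}+o(1)\Big)\log n.$$
3. *Every feasible policy with one fixed threshold per type costs at least $nV^*+\kappa\varphi(z)\sqrt{nW_H^*}-O(1)$.*

*In particular, for $K=1$ and under Assumption 1,*
$$J_n^*=nV^*+\kappa\varphi(z)\sqrt{nU}+\frac{\theta_R|\gamma|\,v}{4\pi\mu}\log n+o(\log n).$$

### 5.3. Controlling the Occupancy Forecast

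Patient $j$ arrives at $t_j$ and stops remote care at calendar time $\tau_j$. Let $\mathbb E_j$ condition on all arrival times and types, the randomization, and the entire Brownian paths of all other patients. Under this conditioning $\tau_j-t_j$ is a rule, with regret $r_j$. Define
$$R_t=\frac1t\,\mathbb E\sum_{0\le t_j\le t}r_j,\qquad m_j(t)=m_{Y_j}(t+L-\tau_j-T)1_{\{Y_j>0\}},\qquad M=\sum_jm_j,$$
where $T$ is the patient's travel time. Nobody called in after $t$ is admitted by $t+L$, so $M(t)=\mathbb E[H(t+L)\mid\mathcal F_t]$.

Put $c(u)=\kappa u^+-\Gamma u$ and $c_n(u)=\mathbb Ec(u+\sqrt{nU}\mathcal Z)$.

**Proposition 1.** *In the setting of Theorem 2, every policy satisfies, up to terms that vanish as $t\to\infty$,*
$$J_t+\Gamma(N+\langle Q\rangle_t-nC)=nV^*+R_t+\langle c_n(M-N)\rangle_t+O(1+\sqrt{R_t}).$$

It remains to trade regret against fluctuations of $M$. Write $\hat h(s)=\int e^{-su}h(u)\,du$, and define the spectrum
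$$\mathcal S(\omega)=\sum_k\mu^k\,\mathbb E|\hat m^k_{b^k}(i\omega)|^2.$$
Let $\mathcal S_a$ be the same quantity when type 1 uses an admissible level $b^1+a$.

**Lemma 3.** *For each $p<\infty$, $\|\hat m_y(i\omega)\|_{L^p}\lesssim(1+|\omega|)^{-1}$ uniformly in $y\in[0,\bar b]$. Moreover, $\omega^2\mathcal S_a(\omega)\to v$ as $|\omega|\to\infty$ and $a\to0$ jointly.*

We next describe the response of $M$ to a threshold shift. For $\operatorname{Re}s\ge0$, put
$$\beta=\sqrt{\rho^2/4+2s/\sigma_R^2},\qquad \psi_s(y)=2e^{\rho y/2}\sinh(\beta y),\qquad \zeta=\frac{\sqrt{\theta_H^2+2\sigma_H^2s}-\theta_H}{\sigma_H^2},$$
$$\mathcal H(s,y)=\frac{1-e^{-\zeta(y+Z)}}s,\qquad G(s)=\frac{\psi_s'(b)}{\psi_s(b)}\mathcal H(s,b)-\partial_y\mathcal H(s,b).$$
By the standard hitting-time formulas, $\mathcal H(\cdot,y)$ is the transform of $\mathbb Em_y(u)=\bar F(u,y+Z)1_{\{u\ge0\}}$. Likewise, $\psi_s(y)/\psi_s(b)$ is the transform of the time to reach $b$ from $y$, on the event that $b$ is reached before zero.

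**Lemma 4.** *On $\operatorname{Re}s\ge0$, $G$ is analytic, $|G'(s)|\lesssim(1+|s|)^{-3/2}$, and $|s||G(s)|^2\to2/\sigma_R^2$ as $|s|\to\infty$. If $\sigma_H^2/(\theta_H(b+Z))\ge1/3$, then $G$ has no zero there.*

**The policy.** Types $k\ne1$ keep their thresholds. For type 1, take $n$ large and set
$$\epsilon=n^{-2/5},\qquad \mu_\epsilon=\frac{\lambda\psi(x)}{\psi(b-2\epsilon)},\qquad \bar\delta=-\frac{z\sqrt{U/n}}{W_T'(b)}.$$
Define functions $q$ and $F_a$, $|a|\le\epsilon$, supported on $[0,\infty)$, by
$$\hat q(s)=\frac1{G(s)(1+s/\sqrt n)^2},\qquad \hat F_a(s)=\frac{\psi_s(b-2\epsilon)}{\psi_s(b+a)}\mathcal H(s,b+a).$$
A patient who first reaches the checkpoint $b-2\epsilon$ at time $t$ receives the threshold $b+\delta(t)$. For $t<0$ we take $\delta(t)=0$. For $t\ge0$, $\delta(t)$ is the projection onto $[-\epsilon,\epsilon]$ of $\delta^\circ(t)$, where
$$\delta^\circ=\bar\delta+\frac{q*D}{n\mu_\epsilon},\qquad D(t)=M(t)-nW_H^*-n\mu_\epsilon\int_{-\infty}^t(F_{\delta(u)}-F_0)(t-u)\,du.\tag{4}$$
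Finally, $N=nC-\limsup_t\langle Q\rangle_t$. The policy uses only observed scores and past decisions.

## 6. Discussion and Conclusion

Under the conditions of Theorem 2 and Assumption 1, each order of the cost has its own source. Mean workload sets the linear term. Uncertainty over the shortest travel time sets the square-root term. Removing the predictable part of congestion adds only a logarithmic term.

The logarithmic bounds coincide when $\alpha^k=0$ for all $k\ne1$. Otherwise we have not determined the exact coefficient. We also do not claim that Assumption 1 is necessary. Random deterioration in travel is covered only by Theorem 1, and neither theorem allows on-site patients to be sent home, as ZMD's swap policy does.

## Appendix. Proofs

Stays have exponential tails, uniformly over rules. Hence passing between time averages on $[0,t]$ and sums over patients arriving in $[0,t]$ creates errors that vanish as $t\to\infty$ for fixed $n$. We always take this limit first and omit such errors. BDG denotes the Burkholder–Davis–Gundy inequalities.

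**Proof of Lemma 1.** Since $\psi/\psi'=y-f(y)$,
$$(g/\psi)'=-(\eta T+\gamma f)\,\psi'/\psi^2.\tag{5}$$

Suppose $\tilde b\ge x$. Then $b$ uniquely minimizes $g/\psi$ on $(0,\bar b]$. Take $\ell=g-g(b)\psi/\psi(b)$. By (1), $r=\mathbb E[\ell(Y);Y>0]$. The function $\ell$ is positive except at $b$, including at $0$, where it equals $\eta T$. If $\tilde b>\bar b$, then $b=\bar b$ and $\ell'(b)<0$. Otherwise $\ell'(b)=0$ and $\ell''(b)=|\gamma|\rho$. Both cases give the stated properties.

Suppose $\tilde b<x$, so that $b=x$ and $\gamma<0$. Take
$$\ell(y)=g(y)-g(x)-\gamma\,\frac{\psi(y)-\psi(x)}{\psi'(x)}.$$
This function is strongly convex, with $\ell(b)=\ell'(b)=0$ and $\ell''(b)=|\gamma|\rho$. By (1),
$$r=\mathbb E[\ell(Y);Y>0]-(\eta T+\gamma f(x))\,\mathbb P(Y=0),$$
and $\eta T+\gamma f(x)<0$. ∎

**Proof of Lemma 2.** Let $d=\mathbb E[|Y-b|;Y>0]$. Lemma 1 gives $d\lesssim\sqrt r$. By (1), both
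$$\theta_R\mathbb E(\tau-\tau^0)=\mathbb E\Big[\frac{b\psi(Y)}{\psi(b)}-Y\Big]\quad\text{and}\quad \mathbb P(Y>0)-\mathbb P(Y^0>0)=\mathbb E\Big[1-\frac{\psi(Y)}{\psi(b)};Y>0\Big]$$
are $O(d)$. From $y\in(0,b)$, the mean exit time from $(0,b)$ and the probability of exit at zero are $O(b-y)$. The strong Markov property on $\{\tau<\tau^0\}$ then gives
$$\mathbb E(\tau^0-\tau)^++\mathbb P(Y>0,Y^0=0)\lesssim d.$$
Together these estimates prove the first bound.

The bounded martingale $\mathcal N_t=\psi(X_{t\wedge\tau})-\psi(X_{t\wedge\tau^0})$ has $\mathbb E|\mathcal N_\infty|\lesssim d$. Its total quadratic variation is at least $\sigma_R^2\rho^2\Delta$. Doob's inequality gives $\mathbb P(\sup|\mathcal N|>u)\lesssim d/u$. Integrating over $u\ge1/n$ and using BDG,
$$\mathbb E\sqrt\Delta\lesssim\mathbb E\sup|\mathcal N|\lesssim n^{-1}+d\log n.$$
The last bound follows from Itô's formula for $((\psi(X)-\psi(b))^+)^2$ and Lemma 1. ∎

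**Proof of Theorem 1.** Each $b^k(\Gamma)$ is continuous, because $\tilde b\to\infty$ as $\gamma\uparrow0$. By Lemma 1, these thresholds minimize $\sum_k(V^k+\Gamma W_T^k)$. Adding the optimality inequalities at two prices shows that $\mathcal W$ is nonincreasing. Comparison with workload-minimizing thresholds gives $\mathcal W(\Gamma)\le C_{\min}+O(1/\Gamma)$. Hence the least feasible price exists, and it satisfies $\Gamma(\mathcal W(\Gamma)-C)=0$.

For any feasible rules,
$$\sum_kV^k\ge\sum_k(V^k+\Gamma W_T^k)-\Gamma C=\sum_kV^k(b^k)+\sum_k\lambda^kr^k.$$
The thresholds are therefore optimal. Any optimum has $r^k=0$ for all $k$, so $\tau=\tau^0$ almost surely by Lemma 2.

Part 2 restates the condition $b>x$ in (3). For part 3, the price is nonincreasing in $C$, the level $b$ is nonincreasing in $-\gamma/\eta$, and
$$\eta^2\,\partial_\Gamma(-\gamma/\eta)=\gamma\,\partial_\Gamma\eta-\eta\,\partial_\Gamma\gamma=\vartheta/(\theta_R\theta_H).\tag{6}$$
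∎

**Proof of Proposition 1.** Since $\mathcal W(\Gamma)=C$, the average of the holding costs plus $\Gamma(Q+H)$ equals $nV^*+\Gamma nC+R_t$. The left side of the proposition is therefore $nV^*+R_t+\langle c(H-N)\rangle_t$.

We use the following result of Goldstein (2010) and Tyurin (2009). If independent centered variables $\xi_j$ have total variance $\sigma^2>0$, then the Wasserstein-1 distance between their sum and $\sigma\mathcal Z$ is at most $\sigma^{-2}\sum_j\mathbb E|\xi_j|^3$. For centered Bernoulli variables, this bound is at most one.

Given $\mathcal F_t$, the count $H(t+L)$ is a sum of independent Bernoulli variables with means $m_j(t)$. Its conditional variance is $S(t)=\sum_jm_j(t)(1-m_j(t))$. Since $c$ is Lipschitz,
$$\big|\mathbb E[c(H(t+L)-N)\mid\mathcal F_t]-c_n(M(t)-N)\big|\lesssim1+|S(t)-nU|/\sqrt n.$$
It remains to show that $\langle|S-nU|\rangle_t\lesssim\sqrt n(1+\sqrt{R_t})$.

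Let $\varsigma_y(u)=\mathbb E[m_y(u)(1-m_y(u))]$. Define $\varsigma_j$ like $m_j$, with $\varsigma_y$ in place of $m_y$. A superscript $0$ denotes the same object under the threshold rule, on the same Brownian paths.

At a fixed time, $m_j(1-m_j)-\varsigma_j$ is a stochastic integral against $B^H_j$ starting at admission. Given the arrivals, these differences are orthogonal. Their sum therefore has second moment at most $\mathbb EM=O(n)$. Also, $\sum_j\varsigma_j^0$ is a Poisson sum with mean $nU$ and variance $O(n)$.

Using the same on-site noise for all levels makes $m_y$ increasing in $y$. Hence
$$\mathbb E\|m_y-m_{y'}\|_1=|y-y'|/\theta_H.\tag{7}$$
Itô's formula, with the decomposition in the next proof, shows that $\varsigma_y$ has uniformly bounded total variation. Its integral is uniformly bounded as well. Thus
$$\|\varsigma_j-\varsigma_j^0\|_1\lesssim\Delta+|Y-b|1_{\{Y>0\}}+1_{\mathcal D}.$$
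Lemma 2 and Cauchy–Schwarz give $\langle\sum_j|\varsigma_j-\varsigma_j^0|\rangle_t\lesssim\sqrt{nR_t}$, as required. ∎

**Proof of Lemma 3.** We have $m_y(0)=1$ and $dm_y=-a_y(u)\,du+d\mathcal N_y$, where $\mathcal N_y$ is a martingale. For $u\le L$, $a_y$ is the density of $\tau_H$ and $\mathcal N_y=0$. For $L<u<L+\tau_H$, Itô's formula gives $a_y=-\partial_u\bar F(L,X^H(u-L))$ and martingale coefficient $\sigma_H\partial_y\bar F(L,X^H(u-L))$. Both coefficients are uniformly bounded and vanish afterwards. Now
$$i\omega\,\hat m_y(i\omega)=1-\hat a_y(i\omega)+\int e^{-i\omega u}d\mathcal N_y(u).$$
BDG and the bound $|\hat m_y|\le L+\tau_H$ give the moment estimate.

As $y\to b$ with common noise, $a_y\to a_b$ in $L^1(du)$ almost surely. The Riemann–Lebesgue lemma and dominated convergence give $\mathbb E|\hat a_y(i\omega)|^2\to0$ in the joint limit. The other two terms have joint second moment $1+\mathbb E[\mathcal N_y]_\infty$, which is continuous in $y$. Summing over types gives $v$. ∎

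**Proof of Lemma 4.** The formulas defining $G$ are analytic near the closed half-plane, with a removable singularity at zero. As $|s|\to\infty$, the difference $G(s)-(\rho/2+\beta)/s$ and its derivative are exponentially small in $\sqrt{|s|}$. This proves the estimates.

Put $w=\zeta(b+Z)$. Then
$$G(s)=\frac{e^{-w}}{\theta_H+\sigma_H^2\zeta/2}\Big[(b+Z)\frac{\psi_s'(b)}{\psi_s(b)}\cdot\frac{e^w-1}{w}-1\Big].$$
The hitting-time interpretation gives $|\psi_s(y)/\psi_s(b)|\le\psi(y)/\psi(b)$ for $y\le b$, with equality at $b$. Taking left derivatives,
$$\operatorname{Re}\frac{\psi_s'(b)}{\psi_s(b)}\ge\frac{\psi'(b)}{\psi(b)}>\frac1b.$$
It therefore suffices to prove $|e^w-1|\ge|w|$.

Write $w=A+iB$, where $A\ge0$. Since $\sigma_H^2\zeta^2/2+\theta_H\zeta=s$, the hypothesis gives $B^2\le A^2+6A$. Taylor's inequalities yield
$$|e^w-1|^2=2e^A(\cosh A-\cos B)\ge e^A|w|^2\Big(1+\frac{A^2-B^2}{12}\Big)\ge|w|^2e^A(1-A/2).$$
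The factor $e^A(1-A/2)$ is at least one on $[0,1.58]$, by log-concavity and its endpoint values. For $A\ge1.58$,
$$|e^w-1|^2\ge(e^A-1)^2\ge2A^2+6A\ge|w|^2.$$
The middle inequality holds at $1.58$, and the ratio of its two sides is increasing. ∎

**Proof of Theorem 2, part 1.** Fix a feasible policy and a small $\varepsilon>0$, and let $\Omega=n^{1/2-3\varepsilon}$. Constants may depend on $\varepsilon$, except in $O(\varepsilon)$.

*Step 1: a random price.* Choose a Schwartz function $\mathcal K$ whose transform is even, is supported on $1\le|\omega|\le\Omega$, and satisfies $0\le\hat{\mathcal K}(i\omega)\le|\omega|/\mathcal E$. Require $\hat{\mathcal K}(i\omega)=|\omega|/\mathcal E$ on $2\le|\omega|\le\Omega/2$. Set
$$\Pi=n^{-1}\sum_j\mathcal K*m_j^0.$$
This stationary process does not depend on the policy. Campbell's formulas and Lemma 3 give $\mathbb E\Pi=0$, $\mathbb E\Pi^2\lesssim\Omega/n$, and
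$$\mathbb E[\Pi M^0]=\frac1{2\pi}\int\hat{\mathcal K}\,\mathcal S\,d\omega=\Big(\frac v{\pi\mathcal E}+o(1)\Big)\log\Omega.\tag{8}$$

We say that $\Pi_A$ has *symbol* $A$ if it is obtained from $\Pi$ by multiplying $\hat{\mathcal K}$ by a smooth function $A(\omega)$ with $A(-\omega)=\overline{A(\omega)}$. We claim that, for every $p$,
$$|A(\omega)|\le|\omega|^{-1/2}\ \text{ on }1\le|\omega|\le\Omega\quad\Longrightarrow\quad\|\Pi_A(t)\|_{L^p}\lesssim\sqrt{(\log n)/n}.\tag{9}$$
Indeed, let $h$ be the convolution of the modified kernel with $m_b$. Lemma 3 and Minkowski's inequality give $\mathbb E\|h\|_2^p\lesssim(\log n)^{p/2}$. The frequency support gives $\|h\|_\infty^2\le\Omega\|h\|_2^2$. For $p\ge2$, the $p$th cumulant $n^{1-p}\sum_k\mu^k\mathbb E\int h^p$ is thus $O(((\log n)/n)^{p/2})$. The mean is zero, so (9) follows.

*Step 2: a dual inequality.* For small $w$, define $z_w$ by $\mathbb P(\mathcal Z>z_w)=(\Gamma+w)/\kappa$. Using $y^+\ge y1_{\{\mathcal Z>z_w\}}$,
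$$c_n(u)\ge wu+\kappa\varphi(z_w)\sqrt{nU}=wu+\sqrt{nU}\big(\kappa\varphi(z)+zw+O(w^2)\big).$$
Apply this pointwise with $w=\Pi$ when $|\Pi|$ is below a small constant, and use $c_n\ge0$ otherwise. By (9), $\|\Pi\|_{L^p}\lesssim\sqrt{\Omega(\log n)/n}$, so the exceptional event has probability smaller than every power of $n$. Its contribution is negligible, because $N\le nC$ and the exponential tails give $\|M\|_{L^2}\lesssim n$. Hence
$$\langle c_n(M-N)\rangle_t\ge\kappa\varphi(z)\sqrt{nU}+\langle\Pi M\rangle_t-O(1).\tag{10}$$

*Step 3: a patient's effect on the price.* Put $\Pi_j=\Pi-n^{-1}\mathcal K*m_j^0$. This function is deterministic under $\mathbb E_j$.

Let $I_j$ and $I_j^0$ be the on-site indicators under the two rules. Conditional Jensen gives $\mathbb E_j\|m_j-m_j^0\|_2^2\le\mathbb E_j\|I_j-I_j^0\|_1$. Before $(\tau_j\vee\tau_j^0)+T$, the indicators differ for a time at most $\Delta$. At that stopping time, the on-site scores, taken to be zero for an absent patient, differ by at most
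$$|Y-b|1_{\{Y>0\}}+(\bar b+Z)1_{\mathcal D}+\theta_H\Delta+\sigma_HB^*.$$
Here $B^*$ is the largest displacement of $B_j^H$ between the stopping times $\tau_j+T$ and $\tau_j^0+T$. By BDG, $\mathbb E_jB^*\lesssim\mathbb E_j\sqrt\Delta$. Afterwards the two scores share their noise, so the expected remaining disagreement is their gap divided by $\theta_H$. Lemma 2 now gives
$$\mathbb E_j\|m_j-m_j^0\|_2^2\lesssim n^{-1}+\sqrt{r_j}\log n.$$
Since $\mathbb E_j\|\mathcal K*m_j^0\|_2^2\lesssim\Omega$, Cauchy–Schwarz and Jensen yield
$$\frac1t\mathbb E\sum_j\Big|\int(\Pi-\Pi_j)(m_j-m_j^0)\Big|\lesssim\sqrt\Omega\Big(\frac1n+\sqrt{\frac{R_t}n}\log n\Big)^{1/2}\lesssim1+\sqrt{R_t}.\tag{11}$$

*Step 4: a patient's response to the price.* Fix $j$, and write $\tau,\tau^0,\bar\tau$ in calendar time. The expected price paid after call-in at $(t,y)$ is
$$\Phi(t,y)=\int_0^\infty\Pi_j(t+T-L+u)\,\bar F(u,y+Z)\,du.$$
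Relative to $\Pi_j$, its symbol is $e^{i\omega(T-L)}\mathcal H(-i\omega,y)$. For $y\le b$, let $\Phi^0(t,y)$ have symbol
$$e^{i\omega(T-L)}\,\mathcal H(-i\omega,b)\,\psi_{-i\omega}(y)/\psi_{-i\omega}(b).$$
Then $\Phi^0(t,0)=0$, $\Phi^0(t,b)=\Phi(t,b)$, and $(\partial_t+\mathcal L)\Phi^0=0$, where $\mathcal L$ is the generator of $X$. Extend $\Phi^0$ above $b$ by its tangent line in $y$. Itô's formula at $\tau$ and at $\tau^0$ gives
$$\mathbb E_j\int\Pi_j(m_j-m_j^0)=\mathbb E_j[(\Phi-\Phi^0)(\tau,Y);Y>0]+\mathbb E_j\int_{t_j}^\tau1_{\{X>b\}}(\partial_t+\mathcal L)\Phi^0\,dt.\tag{12}$$
Let $\Psi(t)=\partial_y(\Phi-\Phi^0)(t,b)$. Its symbol has modulus $|G(i\omega)|$.

On their original domains, the derivatives $\partial_t^l\partial_y^{l'}$ of $\Phi$ and $\Phi^0$ have symbols of size $O(|\omega|^{l+l'/2-1})$. Let $\Xi$ be the supremum, over $t\in[t_j,\bar\tau]$, those domains, and $h\in\{\Phi,\Phi^0\}$, of
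$$|\partial_yh|+\Omega^{-1}\big(|\partial_th|+|\partial_t\partial_yh|+|\partial_y^2h|\big).$$
By Mecke's formula, in sums over patients $\Pi_j$ has the law of $\Pi$ and is independent of patient $j$'s paths. Each further derivative multiplies the symbol bounds by $O(\Omega)$. Applying (9) and Morrey's inequality on squares of side $1/\Omega$ therefore gives
$$\mathbb E\,\Xi^p\lesssim\Omega^2((\log n)/n)^{p/2},\qquad p>2.$$
So the event $\{\Xi>n^{-1/2+\varepsilon}\}$ has probability smaller than every power of $n$. The terms in (12) and below are $O(\Omega(1+\Xi)^2(1+\bar\tau-t_j))$. This event therefore contributes $o(1/n)$ per patient.

On its complement, Taylor's formula gives
$$(\Phi-\Phi^0)(\tau,Y)=(Y-b)\Psi(\tau)+O(n^{-2\varepsilon})(Y-b)^2,$$
and the last integrand in (12) is $O(n^{-2\varepsilon})1_{\{X>b\}}$. Also,
$$\big|\Psi(\tau)^21_{\{Y>0\}}-\Psi(\tau^0)^21_{\{Y^0>0\}}\big|\lesssim n^{-1/2-\varepsilon}(\Delta+1_{\mathcal D}).$$
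Finally, for large $n$, Lemma 1 gives
$$(1-\varepsilon)\ell(Y)+(Y-b)\Psi(\tau)\ge-\big(\sigma_R^2\alpha/4+O(\varepsilon)\big)\Psi(\tau)^2.$$
For $Y$ near $b$ this follows by completing the square. Elsewhere the left side is nonnegative, because $\Psi$ is uniformly small.

Combining these estimates with Lemmas 1 and 2 gives, up to the negligible event,
$$r_j+\mathbb E_j\int\Pi_j(m_j-m_j^0)\ge\frac\varepsilon2r_j-O\Big(\sqrt{\frac{r_j}n}\Big)-\Big(\frac{\sigma_R^2\alpha}4+O(\varepsilon)\Big)\mathbb E_j[\Psi(\tau^0)^2;Y^0>0].\tag{13}$$

*Step 5: summation.* Sum the last expectation in (13) over patients of type $k$, per unit time. By Mecke's formula and Lemmas 3 and 4, the result is
$$\frac{\mu^k}{2\pi}\int|G^k|^2\hat{\mathcal K}^2\mathcal S\,d\omega=\Big(\frac{2\mu^kv}{\pi(\sigma_R^k)^2\mathcal E^2}+o(1)\Big)\log\Omega.$$
With weights $(\sigma_R^k)^2\alpha^k/4$, the leading coefficients add up to $v/(2\pi\mathcal E)$. Thus (8), (11) and (13) give
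$$R_t+\langle\Pi M\rangle_t\ge\frac\varepsilon2R_t-O(1+\sqrt{R_t})+\Big(\frac v{2\pi\mathcal E}-O(\varepsilon)-o(1)\Big)\log\Omega.$$
Insert this and (10) into Proposition 1. The term $\varepsilon R_t/2$ absorbs every $O(\sqrt{R_t})$ error, up to a constant. Feasibility gives $\limsup_t(N+\langle Q\rangle_t-nC)\le0$. All estimates are uniform over policies, so letting $n\to\infty$ and then $\varepsilon\downarrow0$ proves the claim. ∎

**Proof of Theorem 2, part 2.** Unmarked parameters refer to type 1, and primes on workloads are derivatives in its level.

*Step 1: the policy is well defined.* Differentiating (5) in $\Gamma$, and using $f(b)=-\eta T/\gamma$ and (6), we obtain
$$W_T'(b)=-\frac{\lambda\psi(x)\psi'(b)}{\psi(b)^2}\cdot\frac{T\vartheta}{\gamma\theta_R\theta_H}\ne0.$$
By Lemma 4, $|G(s)|\gtrsim(1+|s|)^{-1/2}$, so $\hat q$ belongs to the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem, it is the transform of a real function $q\in L^2[0,\infty)$. Lemma 4 and Plancherel's theorem give $\|q\|_2^2\lesssim n$ and $\|uq(u)\|_2^2\lesssim\log n$. Therefore
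$$\|q\|_1^2\lesssim\|q\|_2\,\|uq(u)\|_2\lesssim\sqrt{n\log n}.\tag{14}$$
Write $F_a'$ and $F_a''$ for derivatives in $a$. For fixed $n$, their transforms and that of $F_a$ are Schwartz functions on the imaginary axis, uniformly in $|a|\le\epsilon$. Between checkpoint passages, (4) is thus a Lipschitz Volterra equation. Picard iteration gives a unique predictable solution.

*Step 2: an isometry.* Running each on-site Brownian motion from the patient's admission does not change the law of the system, so we do this now.

Checkpoint passages form a Poisson process of rate $n\mu_\epsilon$ that the policy does not affect. Mark each passage with the patient's subsequent Brownian paths. A patient assigned $b+a$ contributes $m_{b+a}(u-\tau_a)$ to $M$ at time $u$ after the passage. Here $\tau_a$ is the time to reach $b+a$, and it is infinite if zero is reached first. The mean contribution is $F_a(u)$. The other types form independent marked Poisson processes, with points placed $L$ before admission.

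Reveal each complete mark at its point. Then $\delta$ is predictable, and $D$ is exactly the compensated sum of the contributions. For a finite signed measure $\nu$ on $[0,\infty)$, the Poisson isometry and Plancherel's theorem give
$$\mathbb E(\nu*D)=0,\qquad\langle(\nu*D)^2\rangle_t=\frac n{2\pi}\Big\langle\int|\hat\nu(i\omega)|^2\mathcal S_\delta(\omega)\,d\omega\Big\rangle_t.\tag{15}$$

*Step 3: the projection is negligible.* The distance from the checkpoint to $b+a$ lies in $[\epsilon,3\epsilon]$. The density of $\tau_a$ is therefore at most
$$3\epsilon\,(2\pi\sigma_R^2u^3)^{-1/2}\exp\big(-\epsilon^2/(2\sigma_R^2u)\big),$$
which integrates to $3$. For $|a|\le\epsilon$, monotonicity in the level gives
$$(q*m_{b+a})^2\le2(q*m_b)^2+2\|q\|_1\,|q|*(m_{b+\epsilon}-m_{b-\epsilon}).$$
Lemmas 3 and 4 give $\mathbb E\|q*m^k_{b^k}\|_2^2\lesssim\log n$ for every type. With (7) and (14), the predictable variance of the compensated integral $\delta^\circ(t)-\bar\delta$ is therefore at most a constant times
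$$n^{-1}(\log n+\epsilon\|q\|_1^2)\lesssim n^{-0.88}.$$
Its integrand is $O(\|q\|_1/n)=O(n^{-0.44})$.

Kunita's inequality (Applebaum 2009, Theorem 4.4.23) implies the following. A compensated Poisson integral with integrand bounded by $A$ and predictable variance at most $A^2$ has $L^p$ norm $O(A)$ for each $p\ge2$. Here $A=O(n^{-0.44})$, whereas $\epsilon=n^{-0.4}$ and $\bar\delta=O(n^{-1/2})$. Hence
$$\sup_{t\ge0}\|\delta(t)-\delta^\circ(t)\|_{L^2}=O(n^{-2}).\tag{16}$$

*Step 4: regret and beds.* By Lemmas 3 and 4, uniformly in $|a|\le\epsilon$,
$$\frac1{2\pi}\int|\hat q(i\omega)|^2\mathcal S_a(\omega)\,d\omega=\Big(\frac{\sigma_R^2v}{4\pi}+o(1)\Big)\log n.$$
Equations (15) and (16) then give
$$\langle\delta\rangle_t=\bar\delta+O(n^{-2}),\qquad n\langle\delta^2\rangle_t=\Big(\frac{\sigma_R^2v}{4\pi\mu^2}+o(1)\Big)\log n.\tag{17}$$
By the equality case of Lemma 1,
$$R_t=n\Big\langle\frac{\lambda\psi(x)}{\psi(b+\delta)}\,\ell(b+\delta)\Big\rangle_t=\Big(\frac v{4\pi\mu\alpha}+o(1)\Big)\log n.\tag{18}$$
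Type 1 contributes $n\langle W_R(b+\delta)\rangle_t$ to $\langle Q\rangle_t$. Since $n\epsilon^3\to0$,
$$\langle Q\rangle_t=n(C-W_H^*)+nW_R'\bar\delta+\tfrac12nW_R''\langle\delta^2\rangle_t+o(1).$$
By (17), the upper and lower limits of $\langle Q\rangle_t$ differ by $o(\log n)$. Put $M^*=nW_H^*+nW_H'\bar\delta$. The definitions of $N$ and $\bar\delta$ now give
$$N+\langle Q\rangle_t-nC=o(\log n),\qquad N=M^*+z\sqrt{nU}+O(\log n).\tag{19}$$
In particular, $N>0$ and the policy is feasible for large $n$.

*Step 5: the forecast stays close to $M^*$.* Taylor's formula gives
$$F_a-F_0=aF_0'+\int_{-\epsilon}^\epsilon w(a,a')F_{a'}''\,da',\qquad |w|\le\epsilon.$$
The explicit transforms of $F_a'$ and $F_a''$ are bounded on the imaginary axis, uniformly in $a$ and $n$. Indeed, $|\mathcal H|\lesssim(1+|\omega|)^{-1}$, and each derivative in $a$ multiplies this bound by $O((1+|\omega|)^{1/2})$. These causal convolutions are therefore uniformly bounded on $L^2[0,t]$.

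In (4), the Taylor remainder thus contributes $O(n\epsilon^2)=O(n^{1/5})$ in root mean square. By (16), replacing $\delta$ with $\delta^\circ$ in the linear term adds $O(n^{-1})$. Their difference at negative times does not affect long-run averages, because $F_0'\in L^1$.

Now $\hat F_0'=-PG$, where $P(s)=\psi_s(b-2\epsilon)/\psi_s(b)$, and $\mu_\epsilon\int F_0'=W_H'$. Consequently, up to $O(n^{1/5})$ in root mean square,
$$M-M^*=\nu*D,\qquad\hat\nu(s)=1-P(s)(1+s/\sqrt n)^{-2}.$$
Since $|P|\le1$ and $|1-P(i\omega)|\lesssim\epsilon(1+|\omega|)^{1/2}$, (15) and Lemma 3 give
$$\langle(M-M^*)^2\rangle_t\lesssim n^{2/5}+n\int\frac{\min\{1,\ \epsilon^2(1+|\omega|)+\omega^2/n\}}{1+\omega^2}\,d\omega\lesssim\sqrt n.$$

The function $c_n$ has minimum $\kappa\varphi(z)\sqrt{nU}$ at $-z\sqrt{nU}$, and $c_n''\lesssim n^{-1/2}$. With (19), this gives
$$\langle c_n(M-N)\rangle_t\le\kappa\varphi(z)\sqrt{nU}+O(1).$$
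Substituting this bound, (18) and (19) into Proposition 1 completes the proof. ∎

**Proof of Theorem 2, part 3.** Let $\mathbf b'$ be the vector of fixed levels and $\mathbf b$ that of Theorem 1. Lemma 1 gives long-run regret $R\gtrsim n|\mathbf b'-\mathbf b|^2$. The limiting on-site census is Poisson with mean $nW$, where $|W-W_H^*|\lesssim\sqrt{R/n}$.

The Bernoulli normal approximation used for Proposition 1 extends to Poisson laws by taking limits. Hence
$$\lim_t\langle c(H-N)\rangle_t\ge\kappa\varphi(z)\sqrt{nW}-O(1)\ge\kappa\varphi(z)\sqrt{nW_H^*}-O(1+\sqrt R).$$
By feasibility and the first identity in the proof of Proposition 1, the cost is at least $nV^*+R$ plus this quantity. Since $R-O(\sqrt R)$ is bounded below, the claim follows. ∎
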